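# Defending Self-Consuming Generative Models against Any Minority of Utility-Driven Malicious Curators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on its own user-curated outputs can be steered away from user preferences by malicious curators. Wei and Zhang (2025) found that adding real data does not stop this attack, and left the design of a defense open. We give a defense against *utility-driven* attackers, who value each displayed candidate separately and pick the best one. This class contains Bradley–Terry attackers with arbitrary, adaptively chosen rewards. The platform displays a random number of reward-preserving variations (or copies) of two samples, and uses a parity of the rejected candidates to decide which sample to train on. It needs no trusted data, user identities or reward model.

Suppose that benign users share a Bradley–Terry reward and that the malicious fraction $\phi$ is at most $1/2-\gamma$. With exact retraining and at most $K$ candidates, the model concentrates within $O_\gamma(\phi/K)$ of the best reward in its initial support. It converges to that reward if $K$ grows slowly. For bounded rewards and a sufficiently large number $N$ of users, the minimax loss over all defenses is $\Theta_\gamma(\phi/\min\{K,\log N\})$. In contrast, every defense loses $\Omega(\phi/\log K)$ if all menus have the same size $K$, and $\Omega(\phi)$ if attackers may react to the whole menu.

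## 1. Introduction

Generative models are increasingly trained on data produced by their predecessors. Such self-consuming loops can lose quality and diversity (Shumailov et al., 2024; Alemohammad et al., 2024), and the usual remedy is to keep real data in the training set (Bertrand et al., 2024). Human curation changes the dynamics. Ferbach et al. (2024) proved that if users select among generated candidates according to a reward, retraining on their selections maximizes that reward.

Wei and Zhang (2025) observed that a competitor can exploit this mechanism by recruiting users who curate according to a different reward. They designed such attacks and discussed two natural defenses. Real data only pulls the model back toward the data distribution, and outlier removal risks discarding genuine users. Their work leaves a basic question: *can a platform recover the guarantee of benign curation when a constant fraction of its anonymous curators is malicious?*

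There is a reason to expect a negative answer. If two outputs differ in reward by a small amount $\Delta$, a benign user favors the better one by a margin of order $\Delta$. An attacker can oppose it by a margin of order one. A malicious fraction $\phi$ can thus reverse comparisons with $\Delta\lesssim\phi$, however much data is collected. Losses proportional to the amount of corruption are indeed unavoidable in related choice problems with unrestricted adversaries (Chen et al., 2019; Di et al., 2024).

We show that the answer is nevertheless positive for every $\phi<1/2$, for a class of attackers that contains the choice model of Wei and Zhang. An attacker who values candidates one at a time behaves consistently across menus of different sizes. By combining menu sizes with alternating signs, the platform can raise the influence of a hesitant benign user by a factor of order $K$, relative to the largest influence of any such attacker.

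The closest phenomenon we know is consistent estimation under mean-shift contamination (Kotekal and Gao, 2024; Diakonikolas et al., 2026). There, outliers must carry the same noise as clean samples. Our attackers may use any noise or none. Appendix A discusses further related work.

The paper makes the following contributions. Unless stated otherwise, benign users share one Bradley–Terry reward, attackers are utility-driven, and $\phi\le 1/2-\gamma$.

- Section 3 proves lower bounds for all defenses. They quantify the cost of small menus, of finite data, of a fixed menu size, and of attackers who react to the whole menu.
- Section 4.1 introduces *parity curation*. Under exact retraining it brings the last iterate within $O_\gamma(\phi/K)$ of the best reward. With slowly growing menus it restores convergence to that reward (Theorem 4.3).
- Section 4.2 allows sampling and fitting errors. For bounded rewards and large $N$, it identifies the minimax loss as $\Theta_\gamma(\phi/\min\{K,\log N\})$ (Theorem 4.6).
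- Section 4.3 gives a variant for known $\phi\le 1/4$. Under exact retraining it keeps the $O(\phi/K)$ guarantee and also loses only $O(\phi)$ against unrestricted attackers.

## 2. Problem Formulation

Outputs lie in a standard Borel space $\mathcal X$, and $r:\mathcal X\to\mathbb R$ is an unknown measurable reward. We write $p_t$ for the model in round $t$ and $\mathbb P_t$ for probabilities under it. Logarithms are natural unless a base is shown.

**Adversarially curated data.** Each user sees a menu $(x_1,\dots,x_k)$ and selects one position. A benign user follows the Bradley–Terry model

$$\Pr(\text{position } i\text{ is selected})=\frac{e^{r(x_i)}}{\sum_{j=1}^k e^{r(x_j)}}.\tag{1}$$

Equivalently, the user maximizes the utility $r(x_i)+Z_i$, where the $Z_i$ are independent standard Gumbel variables.

Each user is malicious with probability $\phi>0$, independently of the past and of the menu. The platform observes only the selected position. We distinguish two kinds of attackers.

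- A **utility-driven** attacker fixes a probability kernel $\kappa$ from $\mathcal X$ to $\mathbb R$ before the menu is drawn. It draws a utility from $\kappa(x_i,\cdot)$ independently for each position and selects the largest, breaking ties uniformly. The kernel may depend on $r$, on the defense and on the entire history. It may change from one user to the next.
- A **menu-aware** attacker sees the whole menu and then selects arbitrarily.

In the choice model of Wei and Zhang (2025, Eq. (2)), a fraction $\phi_t$ of users follows (1) with a reward $\tilde r_t$. When $\phi_t\le\phi$, this is a special case of the first kind, since attackers may imitate benign users. Uniformly random clicking and noiseless maximization of any reward are also utility-driven.

**Self-consuming training loop.** The platform keeps samples on the basis of user selections and fits $p_{t+1}$ to them. Under *exact retraining*, $p_{t+1}$ is the law of a kept sample, which is the outcome of unconstrained population maximum likelihood. The *standard loop* displays $K$ independent samples of $p_t$ and keeps the selected one. Our defense uses different menus.

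**Assumption 2.1.** Given an output $x$, the platform can draw independent *variations* $x'$ with $r(x')=r(x)$.

Under (1), copies $x'=x$ always qualify. If the reward depends only on a class label, as in the CIFAR experiments of Wei and Zhang, fresh samples of the same class qualify. Section 4.1 also treats variations that change the reward slightly.

**Objectives.** A *defense* can sample $p_0$ and create variations. It shows each of $N$ users an adaptively chosen menu and then returns a model $\hat p$. Its loss is the expectation of $\max r-\mathbb E_{\hat p}[r]$.

Fix $c\in(0,1/2]$. The *worst-case loss* is taken over all utility-driven attacks and all instances with $0\le r\le1$ and $\mathbb P_0(r=\max r)\ge c$. Let $\mathcal R(K,N,\phi)$ be its infimum over defenses whose menus have at most $K$ candidates. We aim to determine $\mathcal R$ and to attain it with a self-consuming loop.

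## 3. Limits of defending against adversarially curated data

We first examine the standard loop and then arbitrary defenses. All proofs are in Appendix B.

**Iterative retraining without a defense.** Neither larger menus nor real data remove a loss of order $\phi$.

**Lemma 3.1.** For every $\phi\le1/2$ there are a two-output instance and a fixed Bradley–Terry attacker for which the standard loop, under exact retraining, has loss at least $\phi/4$ in every round. This holds for every $K$ and every proportion of real data drawn from $p_0$.

**Arbitrary defenses.** The next bounds cover every way of choosing menus and processing selections, including outlier detection and reward learning.

**Theorem 3.2.** Let $0<\phi\le1/2$, $K\ge2$ and $N\ge1$. The worst-case loss of every defense is at least

- **(a)** $\phi/(4K)$, if menus have at most $K$ candidates;
- **(b)** $\phi/(8\log N+24)$, for any menu sizes, even if every attacker follows a Bradley–Terry model;
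- **(c)** $\phi/(400\log K)$, if all menus have exactly $K$ candidates;
- **(d)** $\phi$, if menu-aware attackers are allowed;
- **(e)** $1/2$, if $\phi=1/2$.

Parts (d) and (e) are standard two-point arguments. They show that a vanishing loss requires both a benign majority and some restriction on attackers. Parts (a) and (b) are matched in Section 4. By part (c), a platform with a fixed menu size needs $e^{\Omega(\phi/\varepsilon)}$ candidates to reach a small loss $\varepsilon$. With variable sizes, $O_\gamma(\phi/\varepsilon)$ candidates will suffice.

## 4. Defense algorithms

Throughout this section Assumption 2.1 holds and $0<\phi\le1/2-\gamma$ for some $\gamma>0$. Attackers are utility-driven unless stated otherwise.

### 4.1. Parity curation

**Choosing the menu size.** For odd $m$, define the even polynomial

$$J_m(z)=\frac{\sin(m\arcsin z)}{mz}=\prod_{i=1}^{(m-1)/2}\Big(1-\frac{z^2}{\sin^2(i\pi/m)}\Big).\tag{2}$$

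Given $K\ge2$, let $m$ be the largest odd integer with $2m\le K$, so that $m\ge K/5$. The coefficients of $J_m^2$ alternate in sign. Hence

$$S(z):=\int_0^zJ_m(u)^2\,du=\sum_{k=2,4,\dots,2m}(-1)^{k/2-1}a_kz^{k-1}\qquad\text{with } a_k>0.$$

The polynomial $S$ is odd and increasing. On $[-1,1]$ it resembles a multiple of the sign function, smoothed at scale $1/K$. Put

$$W=\sum_k\frac{2^{k-1}a_k}{k},\qquad \omega_k=\frac{2^{k-1}a_k}{kW},\qquad \eta_K=\frac1W\int_0^1S(u)\,du.$$

> **Algorithm 1: Parity curation (one user)**
>
> 1. Draw two independent *parents* $x,y\sim p_t$.
> 2. Draw an even menu size $k$ with probability $\omega_k$.
> 3. Fill each position with a variation of $x$ or of $y$, using independent fair coins.
> 4. Observe the selection. Let $R_x$ and $R_y$ count the *rejected* variations of $x$ and $y$.
> 5. Keep $x$ if $R_x+k/2$ is odd. Otherwise keep $y$.

Since $R_x+R_y=k-1$ is odd, the rule is symmetric in the parents. It depends only on $K$. For $K=6$, it uses sizes $2,4,6$ in proportions $135:240:256$. It sometimes keeps the parent that the user did not select.

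Let the *vote* $V$ be $+1$ if $x$ is kept and $-1$ otherwise. We allow an attacker to learn both parents before choosing its kernel. Define

$$\psi(v)=\int_0^1\frac{vu}{vu+60}\,du\qquad(v\ge0).$$

This function is concave and increases from $0$ to $1$.

**Lemma 4.1.** We have $5^{-K}\le\eta_K\le1/2$. Conditionally on the parents:

- **(a)** every utility-driven user satisfies $|\mathbb EV|\le\eta_K$;
- **(b)** a benign user satisfies $\mathbb EV\ge\eta_K\,\psi(K\Delta)$ whenever $\Delta=r(x)-r(y)\ge0$.

Thus, once $\Delta\gg1/K$, a benign user has almost the largest influence that any attacker can have.

**From comparisons to convergence.** Attackers can still reverse close comparisons. They might try to chain these reversals and walk the model down through many small steps. The next lemma rules this out.

**Lemma 4.2.** Let $\varepsilon>0$, $0<g\le1$, $0\le b\le1/2$ and $L=\lceil4+16b/g\rceil$. Draw two independent parents from $p$, keep one, and let $p'$ be its law. Suppose that, for every pair with different rewards, the better parent is kept with probability at least $(1-b)/2$. Suppose this probability is at least $(1+g)/2$ when the rewards differ by $\varepsilon$ or more. Fix $r^\star\in\mathbb R$ and set

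$$Q_j(p)=p\{r\ge r^\star-(j-1)\varepsilon\},\qquad \Phi(p)=\prod_{j=1}^L\frac{1-Q_j(p)}{Q_j(p)}.$$

If $Q_1(p)>0$, then $Q_1(p')\ge(1-b)Q_1(p)$ and $\Phi(p')\le e^{-Lg/4}\,\Phi(p)$.

Because $Q_j$ is nondecreasing in $j$, the potential satisfies

$$p\{r<r^\star-L\varepsilon\}\le\Phi(p)^{1/L}\le 1/Q_1(p).\tag{3}$$

Combining the two lemmas gives the main guarantee.

**Theorem 4.3.** Run parity curation with exact retraining against any utility-driven attack. There is a constant $C_\gamma$, depending only on $\gamma$, for which the following hold.

**(a)** If $\mathbb P_0(r\ge r^\star)\ge c>0$, then for every $K\ge2$ and every $t$,

$$\mathbb P_t\Big(r<r^\star-\frac{C_\gamma\phi}{K}\Big)\le\frac1c\exp\Big(-\frac{\gamma\phi\,\eta_K\,t}{4}\Big).$$

**(b)** Suppose $r_{\max}=\operatorname{ess\,sup}_{p_0}r$ is finite. Let round $t$ use the bound $K_t$, where $K_t\to\infty$ and $\sum_t5^{-K_t}=\infty$. Then the law of $r$ under $p_t$ converges to the point mass at $r_{\max}$, and

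$$\mathbb E_{p_t}\big[e^{r}\big]\to e^{r_{\max}}.$$

Part (b) is the reward guarantee that Ferbach et al. (2024) proved in the absence of attackers. The single schedule $K_t=2+\lfloor\log_5(t+1)\rfloor$ achieves it for all $\phi<1/2$. By part (a), a fixed $K$ suffices if the best reward has positive initial probability and exceeds all other values by more than $C_\gamma\phi/K$.

**Inexact variations.** If variations change the reward by at most $\zeta$, part (a) holds with $O_\gamma(1/K+\zeta)$ in place of $C_\gamma\phi/K$. See Appendix B.6.

**Heterogeneous benign users.** Lemma 4.1 applies to each user separately. Parity curation therefore approximates majority rule from one noisy selection per user.

**Corollary 4.4.** Let $\mathcal X$ be finite, and let each benign user follow (1) with a reward $r_i$ drawn independently from a fixed population. Suppose $p_0(x^\star)>0$ and, for every $y\ne x^\star$,

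$$\Pr\big(r_i(x^\star)>r_i(y)\big)-\Pr\big(r_i(x^\star)<r_i(y)\big)>\frac{\phi}{1-\phi}.$$

Then for all sufficiently large $K$, parity curation with exact retraining gives $p_t(x^\star)\to1$ under every utility-driven attack.

### 4.2. Finite samples and inexact retraining

Now let each round have $n$ users, each with fresh parents. We say that retraining has *error* at most $e$ if, for every $s$, the probability $\mathbb P_{t+1}(r\ge s)$ is within $e$ of the fraction of kept samples with $r\ge s$. The empirical distribution has error zero.

**Theorem 4.5.** There is a constant $A_\gamma$ with the following property. Let $\mathbb P_0(r\ge r^\star)\ge c>0$ and $\delta\in(0,1)$, and put

$$B=5^K\big(2/(c\delta\phi)\big)^{A_\gamma}.$$

Run parity curation with $n\ge B^3$ and retraining error at most $1/B$. There is a round $t_*\le B$, determined by $K,c,\delta,\phi,\gamma$, such that with probability at least $1-\delta$,

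$$\mathbb P_{t_*}\big(r<r^\star-C_\gamma\phi/K\big)\le\delta.$$

Neither the dimension of $\mathcal X$ nor the complexity of $r$ enters these requirements. The exponential dependence on $K$ is necessary for this accuracy, by Theorem 3.2(b).

**Theorem 4.6.** There are constants $A'_\gamma$ and $C'_\gamma$ such that, for all $K\ge2$, $0<\phi\le1/2-\gamma$ and $N\ge(2/(c\phi))^{A'_\gamma}$,

$$\frac{\phi}{32\min\{K,\log N\}}\le\mathcal R(K,N,\phi)\le\frac{C'_\gamma\,\phi}{\min\{K,\log N\}}.$$

The upper bound is attained by parity curation with empirical retraining.

### 4.3. Guarding against menu-aware attackers

A menu-aware attacker can manipulate the parity directly, so Algorithm 1 alone offers no protection against one. The following variant lets a clear pairwise result override the parity votes.

> **Algorithm 2: Guarded parity curation (known $\phi\le1/4$)**
>
> 1. Draw independent parents $x,y\sim p_t$, and let $n=\lceil100/(\phi\eta_K)^2\rceil$.
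> 2. Show one variation of each parent to each of $n$ users. Let $\hat\mu$ be the fraction selecting $x$ minus the fraction selecting $y$.
> 3. Collect parity votes on the same parents from $n$ further users, with fresh menus.
> 4. If $|\hat\mu|>5\phi/4$, the sign of $\hat\mu$ determines the winner. Otherwise the majority of the parity votes does, with ties broken arbitrarily.
> 5. Keep the winner with probability $3/4$, and the other parent otherwise.

**Theorem 4.7.** Let $\phi\le1/4$ and $\mathbb P_0(r\ge r^\star)\ge c>0$. Algorithm 2 with exact retraining satisfies

$$\mathbb P_t(r<r^\star-\ell)\le c^{-1}e^{-t/16}\quad\text{for all }t,$$

where $\ell=C_{1/4}\,\phi/K$ against utility-driven attackers and $\ell=360\phi$ against menu-aware attackers.

By Theorem 3.2(a) and (d), both orders are optimal. The platform need not know which kind of attacker it faces, and the number of retraining rounds no longer depends on $K$.

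## 5. Discussion

**Minority preferences.** Parity curation never classifies or removes a user, so it avoids the outlier test that concerned Wei and Zhang. It is still majoritarian, as Corollary 4.4 shows. Like the benign loop, it concentrates the model on the preferred outputs and does not preserve diversity.

**Limitations.** The platform must control its menus, and benign users must follow (1) even when candidates are similar or identical. Attackers arrive at random and cannot choose which interactions to occupy. The improvement with $N$ is only logarithmic, and our constants are not optimized. The results are theoretical, and we report no experiments.

The lower bounds in Theorem 3.2(a)–(c) let different attackers use different kernels, and parts (a) and (c) use non-Gumbel noise. We do not claim that they hold when all attackers in a large round must share one Bradley–Terry reward. We also do not prove an upper bound matching part (c).

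## 6. Conclusion

A self-consuming loop can be protected against any minority of utility-driven curators without identifying them. Random menu sizes and a parity rule restore convergence to the best reward under exact retraining. With bounded menus and enough users, they achieve the optimal loss $\Theta_\gamma(\phi/\min\{K,\log N\})$. Combining this protection with diversity guarantees for genuine minorities remains open.

## References

- Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms*, 2016.
- Alemohammad, S., et al. Self-consuming generative models go MAD. *ICLR*, 2024.
- Bertrand, Q., et al. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
- Chen, X., Krishnamurthy, A., and Wang, Y. Robust dynamic assortment optimization in the presence of outlier customers. arXiv:1910.04183, 2019.
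- Chierichetti, F., Kumar, R., and Tomkins, A. Learning a mixture of two multinomial logits. *ICML*, 2018.
- Di, Q., He, J., and Gu, Q. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.
- Diakonikolas, I., Iakovidis, G., Kane, D. M., and Liu, S. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
- Falahati, A., Mohammadi Amiri, M., Larson, K., and Golab, L. Curated synthetic data doesn't have to collapse. arXiv:2605.07724, 2026.
- Falmagne, J.-C. A representation theorem for finite random scale systems. *J. Math. Psychology*, 1978.
- Ferbach, D., Bertrand, Q., Bose, A. J., and Gidel, G. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.
- Ge, L., Halpern, D., Kehne, G., and Vorobeychik, Y. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
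- Gölz, P., Haghtalab, N., and Yang, K. Distortion of AI alignment. arXiv:2505.23749, 2025.
- Hofbauer, J. and Sigmund, K. *Evolutionary Games and Population Dynamics*. Cambridge, 1998.
- Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- Ivanov, K. G. and Totik, V. Fast decreasing polynomials. *Constr. Approx.*, 1990.
- Kotekal, S. and Gao, C. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
- Nevai, P. and Totik, V. Weighted polynomial inequalities. *Constr. Approx.*, 1986.
- Shumailov, I., et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- Tang, W. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.
- Wei, X., Xie, T., Zhu, D., and Zhang, X. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.
- Wei, X. and Zhang, X. Self-consuming generative models with adversarially curated data. *ICML*, 2025. arXiv:2505.09768.
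- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- Zhang, Y., Wei, X., and Zhang, X. When and how human curation backfires. arXiv:2605.29267, 2026.
- Zhao, H., Fu, J., and Pham, T. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

# Appendix

## A. Related work

### A.1. Self-consuming generative models

Zhao et al. (2025) prove convergence under heterogeneous curation and show that reference data can stabilize the loop against reward perturbations. Falahati et al. (2026) give conditions under which curation by several rewards preserves several modes. Zhang et al. (2026) study interacting models, and Wei et al. (2026) study preferences that evolve with the model. These works describe the dynamics or tune the data mixture. To our knowledge, none recovers the benign optimum in the presence of adaptive attackers.

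### A.2. Learning from corrupted and heterogeneous choices

Menu-aware attackers correspond to the contamination model of Huber (1964). Chen et al. (2019) and Di et al. (2024) study stronger versions of it for logit choices and for duels. Mean-shift contamination is the precedent for the idea that structured outliers permit consistent estimation at slow rates.

Chierichetti et al. (2018) and Tang (2020) use menus of sizes two and three to learn mixtures of two logits. Our malicious population may have arbitrarily many components, which need not be logits. Gölz et al. (2025) bound what pairwise feedback reveals about average utility, and Ge et al. (2026) recover moments of a preference distribution from few queries per user.

### A.3. Techniques

Alternating sums over menus are classical in random utility theory (Falmagne, 1978). The polynomial $J_m^2$ is a form of the Fejér kernel. Moment matching with Chebyshev polynomials is a standard route to lower bounds (Wu and Yang, 2019). The logarithm in Theorem 3.2(c) is the one in the Markov inequality for the weight $e^{-|x|}$ (Nevai and Totik, 1986), and our proof uses a fast decreasing polynomial (Ivanov and Totik, 1990). Comparisons that are unreliable below a threshold were studied by Ajtai et al. (2016). Product potentials are common for replicator dynamics (Hofbauer and Sigmund, 1998).

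## B. Proofs

We use two bounds on the polynomial (2):

$$|J_m(z)|\le\min\Big\{1,\frac1{m|z|}\Big\}\ \ (|z|\le1),\qquad J_m(z)^2\ge\frac23\ \ (|z|\le1/m).\tag{4}$$

The first follows from $|\sin m\theta|\le\min\{1,m|\sin\theta|\}$. For the second, $0<z\le1/m$ gives $mz\le m\arcsin z\le\pi/2$. Hence $J_m(z)\ge\sin(mz)/(mz)\ge\sin1$, and $\sin^21>2/3$.

### B.1. Proof of Lemma 3.1

Let $p_0$ be uniform on $\{x,y\}$, with $r(x)=\phi/2$ and $r(y)=0$. Let the attacker have $\tilde r(x)-\tilde r(y)=-1$. Consider a menu with $n_x$ copies of $x$ and $n_y=K-n_x$ copies of $y$. For every $\rho>0$,

$$\frac{n_x\rho}{n_x\rho+n_y}-\frac{n_x}K=\frac{n_xn_y(\rho-1)}{K(n_x\rho+n_y)}\le\frac{n_xn_y(\rho-1)}{K^2}.$$

Benign users have $\rho=e^{\phi/2}$ and attackers have $\rho=e^{-1}$. Moreover,

$$(1-\phi)(e^{\phi/2}-1)\le\phi/2<\phi(1-e^{-1}).$$

So $x$ is selected with probability at most $n_x/K$, and curation does not increase its mass. Mixing with $p_0$ preserves $p_t(x)\le1/2$. The loss is therefore at least $\phi/4$. ∎

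### B.2. Additional lemma: a minority can cancel odd moments

**Lemma B.1.** Let $M$ be odd and $0<\phi\le1/2$. There is a finitely supported probability measure $\nu$ on $\{2\le|z|\le M/\phi\}$ such that all odd moments of $\mu=(1-\phi)\delta_1+\phi\nu$ up to order $M$ vanish.

*Proof.* Let $z_i=(M/\phi)\cos(i\pi/M)$ for $0\le i\le(M-1)/2$. The smallest node is $(M/\phi)\sin(\pi/(2M))\ge1/\phi\ge2$. For an odd polynomial $P$ of degree at most $M$, Lagrange interpolation of $P(z)/z$ in the variable $z^2$ gives

$$P(1)=\sum_iw_iP(z_i),\qquad w_i=\frac1{z_i}\prod_{l\ne i}\frac{1-z_l^2}{z_i^2-z_l^2}.$$

The $w_i$ alternate in sign. Take $P(z)=T_M(z/z_0)$, where $T_M$ is the Chebyshev polynomial. Then $P(z_i)=(-1)^i$. Since $|T_M(u)|=M|uJ_M(u)|$, we obtain

$$\sum_i|w_i|=|T_M(\phi/M)|\le\phi.$$

Let $\nu$ put mass $(1-\phi)|w_i|/\phi$ at $-\operatorname{sgn}(w_i)z_i$. Split the remaining mass equally between $\pm z_0$. Then $\int P\,d\mu=0$ for every odd $P$ of degree at most $M$. ∎

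### B.3. Proof of Theorem 3.2

Let $p_0$ be uniform on $\{x,y\}$, with copies as variations. In world $+$, set $(r(x),r(y))=(\Delta,0)$. In world $-$, swap these values. If the laws of the platform's transcript in the two worlds are at total variation distance $d_{\rm TV}$, then the two losses sum to at least $\Delta(1-d_{\rm TV})$. Thus

$$\text{worst-case loss}\ge\Delta(1-d_{\rm TV})/2.\tag{5}$$

**Part (a).** Take $\Delta=\phi/(2K)$ and $M=2K-1$. Let $f_+$ and $f_-$ be the Gumbel densities with locations $\Delta$ and $0$. Put $h=(f_++f_-)/2$ and $d=(f_+-f_-)/2$. Then

$$\chi:=\int\frac{d^2}h\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2-\frac2{\cosh(\Delta/2)}\le\frac{\Delta^2}4.$$

Define

$$f_z=h+zd+(z^2-1)\big(d^2/h-\chi h\big).$$

Each $f_z$ integrates to one, and $f_{\pm1}=f_\pm$. If $2\le|z|\le M/\phi$, then $|z|\le1/\Delta$, so $(z^2-1)\chi\le1/4$. Also $z^2-1\ge z^2/2$. Hence $f_z\ge(h+zd)^2/(2h)\ge0$, and $f_z$ is a density.

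A user of *type* $z$ draws utilities for $x$ from $f_z$ and for $y$ from $f_{-z}$. Benign users have type $\pm1$ in world $\pm$. Each attacker independently draws $z\sim\nu$ from Lemma B.1 and uses type $\pm z$ in world $\pm$.

A selection probability is multilinear in the utility densities of the positions. On a menu of size at most $K$, it is therefore a polynomial in the type of degree at most $2K$. The measure $\mu$ and its reflection agree on all such polynomials. So $d_{\rm TV}=0$, and (5) proves the claim.

**Part (b).** Let $M$ be the least odd integer with $M\ge\log(2N)$, and let $\Delta=\phi/(2M)$. Now a user of type $z$ follows (1) with reward difference $\Delta z$ between $x$ and $y$. Assign types as in part (a), so that $|\Delta z|\le1/2$ always.

A menu containing only one of the outputs gives a uniform selection in both worlds. On any other menu, type $z$ selects $x$ with probability $\sigma(s+\Delta z)$. Here $\sigma(u)=1/(1+e^{-u})$ and $s=\log(n_x/n_y)$. Given the selected output, the position is uniform among its copies.

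For complex $|w|\le\pi/2$ we have $\operatorname{Re}e^{-s-w}\ge0$, so $|\sigma(s+w)|\le1$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $(2/\pi)^j$ in modulus. Only odd $j\ge M+2$ contribute to the difference between the worlds. The total variation distance for one user is thus at most

$$2\sum_{j\ge M+2}\pi^{-j}\le\pi^{-M}\le\frac1{2N}.$$

Coupling the users one at a time gives $d_{\rm TV}\le1/2$. By (5), the loss is at least $\phi/(8M)$. Finally, $M\le\log N+3$.

**Part (c).** Take $\Delta=\phi/(200\log K)$.

*Step 1: reduction to moments.* Consider a user with continuous utility distribution functions $F$ for $x$ and $G$ for $y$. Put $H=(F+G)/2$, $D=(G-F)/2$ and $\rho=D/H\in[-1,1]$. For a polynomial $P$, write $\langle P\rangle=\int P(\rho)\,d(H^K)$.

Encode a menu by signs, with $e_l=-1$ for $x$ and $e_l=1$ for $y$. Position $i$ is selected with probability

$$\int\prod_{l\ne i}(H+e_lD)\,d(H+e_iD).$$

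Expanding gives integrals of $H^{K-1-j}D^j$ against $dH$ and against $dD$. The function $D$ vanishes at $\pm\infty$. So the integral against $dD$ is zero for $j=K-1$, and otherwise

$$\int H^{K-1-j}D^j\,dD=-\frac{K-1-j}{j+1}\int H^{K-2-j}D^{j+1}\,dH.$$

Every selection probability is therefore a linear combination of the moments $\int\rho^j\,d(H^K)$ with $j<K$. The coefficients do not depend on the user.

The *mirror* of a user swaps $F$ and $G$, which negates $\rho$. Let the population in world $-$ be the mirror of that in world $+$. It suffices to make the odd moments of order below $K$ average to zero in world $+$.

*Step 2: the attackers.* For $z\in[0,1]$, let attacker $A_z$ have utilities in $[0,1]$, with $H(s)=s$ and $D(s)=\min\{zs,1-s\}$. Both $H\pm D$ are distribution functions.

Let $\mathcal C$ be the convex hull of the odd-moment vectors of the $A_z$ and their mirrors. It is compact and symmetric. If the benign vector $v$ lies in $\phi\,\mathcal C$, then some mixture of attackers has vector $-(1-\phi)v/\phi$, as required.

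By the separation theorem, it remains to prove the following. If $P$ is odd, has degree below $K$, and satisfies $|\langle P\rangle_{A_z}|\le1$ for all $z$, then $|\langle P\rangle_{\rm benign}|\le\phi$.

*Step 3: a bound on $P$.* For $A_z$ we have $\rho=\min\{z,Y\}$, where $Y=(1-H)/H$. Under $d(H^K)$, the event $Y>u$ has probability $(1+u)^{-K}$. Hence

$$I(z):=\langle P\rangle_{A_z}=\int_0^zP'(u)(1+u)^{-K}\,du.$$

Integrate $P'=(1+u)^KI'$ by parts and use $|I|\le1$. This gives $|P(z)|\le2(1+|z|)^K\le2e^{K|z|}$ on $[-1,1]$.

Let $m_j$ be the least odd integer with $m_j\ge eK/j$, and put $R=\prod_{j=1}^KJ_{m_j}$. By (4), every factor has modulus at most $1$ on $[-1,1]$. Factors with $j\le K|z|$ have modulus at most $1/e$. Thus $R(0)=1$, $|R|\le1$ and $|PR|\le2e$ on $[-1,1]$. The degrees of $R$ and $PR$ are at most

$$2K+eK(1+\log K)\le n:=10K\log K.$$

By Bernstein's inequality, a polynomial $q$ of degree at most $n$ with $|q|\le1$ on $[-1,1]$ satisfies $|q'(z)|\le n/\sqrt{1-z^2}$. In particular, $|q(z)-q(0)|\le\pi n|z|/2$.

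For $|z|\le1/(\pi n)$, this gives $R(z)\ge1/2$ and $|P(z)R(z)|\le\pi en|z|$. For larger $|z|$, we have $2e^{K|z|}\le2\pi n|z|e^{K|z|}$. Together these show

$$|P(z)|\le18\,n|z|e^{K|z|}\qquad(|z|\le1).$$

*Step 4: the benign user.* Here $F=G^{e^\Delta}$ and $G\ge H$, so

$$0\le\rho=\tanh\big(\tfrac12\log(G/F)\big)\le\tfrac12(e^\Delta-1)\log(1/G)\le\Delta\log(1/H).$$

Under $d(H^K)$, the variable $E=K\log(1/H)$ is standard exponential. Since $\Delta<0.004$,

$$|\langle P\rangle_{\rm benign}|\le\frac{18n\Delta}K\,\mathbb E\big[Ee^{\Delta E}\big]=\frac{180\,\Delta\log K}{(1-\Delta)^2}\le\phi.$$

So $d_{\rm TV}=0$ is achievable, and (5) proves the claim.

**Part (d).** Take $\Delta=2\phi$. On a menu containing both outputs, benign users select $x$ with probabilities $P_\pm=\sigma(s\pm\Delta)$. These satisfy $0\le P_+-P_-\le\Delta/2=\phi$. Let attackers select $x$ with probability $0$ in world $+$, and with probability $(1-\phi)(P_+-P_-)/\phi$ in world $-$. On every menu they choose uniformly among the copies of the selected output. Then $d_{\rm TV}=0$.

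**Part (e).** Take $\Delta=1$, and let the attackers in each world imitate the benign users of the other. Again $d_{\rm TV}=0$. ∎

### B.4. Proof of Lemma 4.1

**Size of $\eta_K$.** By definition, $\eta_K=\sum_k(-1)^{k/2-1}2^{1-k}\omega_k\le1/2$. By (2), $J_m(\mathrm iu)$ is positive and nondecreasing for $u\ge0$. Hence

$$W\le\frac12\sum_ka_k2^{k-1}=\frac12\int_0^2J_m(\mathrm iu)^2\,du\le J_m(2\mathrm i)^2=\Big(\frac{\sinh(m\operatorname{arsinh}2)}{2m}\Big)^2\le\frac{5^{2m}}{16m^2}.$$

By (4), $S(u)\ge2u/(3m)$ on $[0,1]$, so $\int_0^1S\ge1/(3m)$. It follows that $\eta_K\ge5^{-2m}\ge5^{-K}$.

**The parity identity.** Condition on the parents and on the user's kernel. Let $F$ and $G$ be the utility distribution functions of a variation of $x$ and of $y$. Put $H=(F+G)/2$ and $D=(G-F)/2$.

We may assume that $F$ and $G$ are continuous. Otherwise replace each utility $s$ by $H(s-)+U\,(H(s)-H(s-))$, with an independent uniform $U$. This preserves strict comparisons almost surely and breaks ties uniformly.

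Give position $l$ the sign $e_l=-1$ if it holds a variation of $x$, and $e_l=1$ otherwise. Let $s_l$ be its utility. Given $k$, the pairs $(e_l,s_l)$ are independent and identically distributed. Each $s_l$ has distribution function $H$, and $\mathbb E[e_l\mathbf 1\{s_l<s\}]=D(s)$.

The quantity $(-1)^{R_x}$ is the product of the signs of the rejected positions. Summing over the selected position gives

$$\mathbb E\big[(-1)^{R_x}\mid k\big]=k\int D^{k-1}\,dH.$$

Since $V=(-1)^{R_x+k/2-1}$, averaging over $k$ yields

$$\mathbb EV=\frac1W\int S(G-F)\,dH.\tag{6}$$

**Part (a).** Let $u=2\min\{H,1-H\}$, which is uniform on $[0,1]$ under $dH$. We have $|G-F|\le u$, and $S$ is odd and increasing. So (6) gives $|\mathbb EV|\le W^{-1}\int_0^1S=\eta_K$.

**Part (b).** For a benign user, $F\le G^{e^\Delta}$; we use only this inequality. It gives $G\ge F$, which settles the case $\Delta=0$. Let $\Delta>0$. Bernoulli's inequality gives $F^{-1}-1\ge e^\Delta(G^{-1}-1)$, so

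$$e^\Delta\le\frac GF\cdot\frac{1-F}{1-G}=\frac{H+D}{H-D}\cdot\frac{1-H+D}{1-H-D}\le\Big(\frac{1+2D/u}{1-2D/u}\Big)^2.$$

Hence $G-F\ge\beta u$ with $\beta=\tanh(\Delta/4)$. Note that $\beta/(1-\beta)=(e^{\Delta/2}-1)/2\ge\Delta/4$.

Next we compare $S(\beta u)$ with $S(u)$. By (4), $S(\beta u)\ge\frac23\min\{\beta u,1/m\}$ and

$$S(u)-S(\beta u)\le\int_{\beta u}^u\min\{1,(mz)^{-2}\}\,dz\le(1-\beta)\min\Big\{\frac2m,\frac1{m^2\beta u}\Big\}.$$

The bound $2(1-\beta)/m$ holds because the integrand is nonincreasing and has integral $2/m$ over $[0,\infty)$. Treating the cases $\beta u\le1/m$ and $\beta u>1/m$ separately, we obtain

$$\frac{S(u)-S(\beta u)}{S(\beta u)}\le\frac{3(1-\beta)}{m\beta u}\le\frac{60}{K\Delta u}.$$

Therefore, by (6),

$$W\,\mathbb EV\ge\int_0^1S(\beta u)\,du\ge\int_0^1\frac{K\Delta u}{K\Delta u+60}\,S(u)\,du\ge\psi(K\Delta)\int_0^1S(u)\,du.$$

The last step is Chebyshev's integral inequality for two increasing functions. ∎

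### B.5. Proof of Lemma 4.2

Write $Q_j=Q_j(p)$ and $Q'_j=Q_j(p')$. First,

$$Q_1'\ge Q_1^2+(1-b)Q_1(1-Q_1)\ge(1-b)Q_1.$$

If $Q_L=1$, then $Q'_L=1$ and both potentials vanish. So assume $0<Q_j<1$ for $1\le j\le L$.

Let $U_j=\{r\ge r^\star-(j-1)\varepsilon\}$ for $0\le j\le L+1$, and let $m_j=p(U_j\setminus U_{j-1})$. Condition on exactly one parent lying in $U_j$. Let $(1+\sigma_j)/2$ be the conditional probability that this parent is kept. Then $Q'_j=Q_j+\sigma_jQ_j(1-Q_j)$, and

$$\frac{Q'_j}{1-Q'_j}=\frac{Q_j}{1-Q_j}\cdot\frac{1+\sigma_j(1-Q_j)}{1-\sigma_jQ_j}\ge(1+\sigma_j)\frac{Q_j}{1-Q_j}.\tag{7}$$

Under this conditioning, the rewards differ by at least $\varepsilon$ unless the parents lie in the adjacent bands $U_j\setminus U_{j-1}$ and $U_{j+1}\setminus U_j$. That exception has conditional probability

$$w_j=\frac{m_jm_{j+1}}{Q_j(1-Q_j)}=\frac{m_jm_{j+1}}{Q_j}+\frac{m_jm_{j+1}}{1-Q_j}\le m_{j+1}+m_j.$$

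Consequently $\sum_{j=1}^Lw_j\le2$, whatever $p$ is. By hypothesis and the weighted arithmetic–geometric mean inequality,

$$1+\sigma_j\ge(1-w_j)(1+g)+w_j(1-b)\ge(1+g)^{1-w_j}(1-b)^{w_j}.$$

Using $\log(1+g)\ge g/2$ and $\log(1-b)\ge-2b$, we get

$$\prod_{j=1}^L(1+\sigma_j)\ge(1+g)^{L-2}(1-b)^2\ge e^{(L-2)g/2-4b}\ge e^{Lg/4}.$$

Multiplying (7) over $j$ completes the proof. ∎

### B.6. Proofs of Theorem 4.3 and Corollary 4.4

Choose $v_\gamma$ with $\psi(v_\gamma)=(1+\gamma)/(1+2\gamma)$. Set

$$\varepsilon=\frac{2v_\gamma\phi}K,\quad b=\phi\eta_K,\quad g=\gamma\phi\eta_K,\quad L=\lceil4+16/\gamma\rceil,\quad C_\gamma=2v_\gamma L.\tag{8}$$

Suppose $\Delta=r(x)-r(y)\ge0$. By Lemma 4.1, the vote of a random user satisfies

$$\mathbb EV\ge\eta_K\big((1-\phi)\psi(K\Delta)-\phi\big)\ge-b,$$

conditionally on the parents and the past. If $\Delta\ge\varepsilon$, concavity gives $\psi(K\Delta)\ge2\phi\,\psi(v_\gamma)$. Since $1-\phi\ge(1+2\gamma)/2$, we then have $\mathbb EV\ge g$. Thus parity curation satisfies the hypotheses of Lemma 4.2 with the parameters (8).

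**Part (a).** Iterate Lemma 4.2, and apply (3) at times $0$ and $t$.

**Part (b).** Fix $\varepsilon'>0$ and let $r^\star=r_{\max}-\varepsilon'$. Choose $t_0$ such that $2v_\gamma\phi/K_t\le\varepsilon'$ for all $t\ge t_0$. By Lemma 4.2, $\mathbb P_{t_0}(r\ge r^\star)>0$.

From $t_0$ onward, apply that lemma with the fixed spacing $\varepsilon'$. The value of $L$ does not depend on $K_t$, and $\sum_t\eta_{K_t}=\infty$. Hence

$$\mathbb P_t\big(r<r_{\max}-(L+1)\varepsilon'\big)\to0.$$

Also $p_{t+1}\le2p_t$ as measures, so $r\le r_{\max}$ almost surely under every $p_t$. Since $\varepsilon'$ is arbitrary, both conclusions follow.

**Inexact variations.** If variations change rewards by at most $\zeta$ and $\Delta\ge2\zeta$, a benign user has $F\le G^{\exp(\Delta-2\zeta)}$. So Lemma 4.1(b) holds with $\Delta-2\zeta$ in place of $\Delta$. For smaller gaps, Lemma 4.1(a) applies to all users. Lemma 4.2 now holds with $\varepsilon=v_\gamma/K+2\zeta$, $b=\eta_K$ and $g=\gamma\eta_K/2$. This gives the stated extension.

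**Corollary 4.4.** Fix $y\ne x^\star$ and let $\Delta_i=r_i(x^\star)-r_i(y)$. By Lemma 4.1, the expected vote for $x^\star$, divided by $\eta_K$, is at least

$$(1-\phi)\Big(\mathbb E\big[\psi(K\Delta_i);\,\Delta_i>0\big]-\Pr(\Delta_i<0)\Big)-\phi.$$

By monotone convergence, this is positive for large $K$, simultaneously for the finitely many $y$. Hence $q_t=p_t(x^\star)$ satisfies $q_{t+1}\ge q_t+g'q_t(1-q_t)$ for some fixed $g'>0$. So $q_t\to1$. ∎

### B.7. Proofs of Theorems 4.5 and 4.6

**Theorem 4.5.** Use the parameters (8) and define

$$t_*=\Big\lceil\frac4g\log\frac2{c\delta}\Big\rceil,\qquad q=\frac c4\Big(\frac{c\delta}2\Big)^{8/\gamma},\qquad\tau=\frac{\delta^Lq^{L+1}}{2Lt_*}.$$

Since $g\ge\gamma\phi5^{-K}$ and $L$ depends only on $\gamma$, we can choose $A_\gamma$ so that $B\ge2/\tau$. In particular, $t_*\le B$ and $2Lt_*\le\delta B$.

In round $t$, consider the law of each user's kept sample, conditioned on everything before that user's parents are drawn. Let $\bar p_t$ be the average of these $n$ laws. Each law arises from $p_t$ by a rule satisfying the hypotheses of Lemma 4.2. Those hypotheses are preserved under averaging, so the lemma applies to the pair $(p_t,\bar p_t)$.

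By the Azuma–Hoeffding inequality, the fraction of kept samples in $U_j$ is within $1/B$ of $Q_j(\bar p_t)$, except with probability $2e^{-2n/B^2}\le2e^{-2B}$. A union bound over $j\le L$ and $t<t_*$ gives failure probability at most $\delta Be^{-2B}\le\delta$. Outside this event, adding the retraining error gives

$$|Q_j(p_{t+1})-Q_j(\bar p_t)|\le\tau\qquad(1\le j\le L,\ t<t_*).$$

By induction, every $Q_1(p_t)$ with $t\le t_*$ and every $Q_1(\bar p_t)$ with $t<t_*$ is at least $c(1-b)^{t_*}-t_*\tau$. Since $b/g=1/\gamma$, we have $(1-b)^{t_*}\ge\frac12(c\delta/2)^{8/\gamma}$. Also $t_*\tau\le q$. All these probabilities are therefore at least $q$.

On $[q,1]^L$, each partial derivative of $\prod_j(1-Q_j)/Q_j$ is at most $q^{-L-1}$ in modulus. Hence

$$\Phi(p_{t+1})\le e^{-Lg/4}\,\Phi(p_t)+L\tau q^{-L-1}.$$

Iterating from $\Phi(p_0)\le c^{-L}$ gives $\Phi(p_{t_*})\le(\delta/2)^L+\delta^L/2\le\delta^L$. Now apply (3). ∎

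**Theorem 4.6.** The lower bound follows from Theorem 3.2(a) and (b), since $\log N\ge1$.

For the upper bound, apply Theorem 4.5 with empirical retraining and

$$K'=\min\{K,\lfloor\tfrac18\log_5N\rfloor\},\qquad\delta=\phi/\log N,\qquad r^\star=\max r.$$

With $n=\lceil B^3\rceil$, the total number of users is at most

$$2B^4\le2\sqrt N\,\big(2\log N/(c\phi^2)\big)^{4A_\gamma}.$$

If $A'_\gamma$ is large enough, this is at most $N$, and $K'\ge2$. Since $0\le r\le1$, the loss is at most $C_\gamma\phi/K'+2\delta$. This has the claimed order. ∎

### B.8. Proof of Theorem 4.7

Fix parents with $\Delta=r(x)-r(y)>0$, and let $a=\phi\eta_K/4$. Consider $\hat\mu$ and the mean parity vote. By the Azuma–Hoeffding inequality, each differs by less than $a$ from the average of its conditional means, except with total probability $4e^{-na^2/2}\le1/4$. Work on this event.

For any attacker, each pairwise response has conditional mean at least $(1-\phi)\tanh(\Delta/2)-\phi$. Therefore $\hat\mu>-5\phi/4$, and the pairwise test does not choose $y$.

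If $\Delta\ge10\phi$, concavity gives $\tanh(\Delta/2)\ge4\phi\tanh(5/4)>10\phi/3$. Then

$$\hat\mu>\tfrac34\cdot\tfrac{10}3\phi-\phi-\tfrac14\phi=\tfrac54\phi,$$

so $x$ wins against any attacker.

If the attackers are utility-driven and $\Delta\ge2v_{1/4}\phi/K$, then every parity vote has conditional mean at least $a$, by Appendix B.6. The mean parity vote is then positive, and again $x$ wins.

In either case, $x$ is kept with probability at least $\frac34\cdot\frac34+\frac14\cdot\frac14=\frac58$. For every gap, it is kept with probability at least $1/4$. So Lemma 4.2 applies with $b=1/2$, $g=1/4$ and $L=36$. The spacing is $\varepsilon=10\phi$ against menu-aware attackers and $\varepsilon=2v_{1/4}\phi/K$ against utility-driven ones. Since $72v_{1/4}\le C_{1/4}$, inequality (3) gives both claims. ∎
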